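# Sharing the Null Space: Dimension-Free Limits for Distribution-Preserving Multi-Key Watermarks in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow Diffuse hides a watermark in the large null space of a denoiser's Jacobian, and its authors ask whether hundreds or thousands of users could mark the same image. We study this question for independent keys and worst-case Euclidean robustness, with distortion and attacks measured at the same noise level. Suppose that $K$ marks each withstand perturbations of radius $\rho$, at total distortion $D$ and error rates of 1%, and that marking preserves the latent distribution. For every data distribution with finite second moment, we prove
$$K\le 4.8\,D^2/\rho^2+0.26\,\Gamma\qquad\text{and}\qquad K\le 9.6\,D^2/\rho^2+0.26\,\mathcal I .$$
Here $\Gamma$ measures the movement of the posterior mean, and $\mathcal I$ is the trace of the Jacobian integrated over noise levels. The embedder and detectors are arbitrary, and the dimension of the null space does not appear. Each term is attained up to a constant. For low-rank data with a large null space and vanishing error rates, disjoint masks are strictly suboptimal, but no distribution-preserving null-space scheme improves their radius by more than a factor of two. Without distribution preservation, the number of keys can be linear in the null-space dimension at distortion $6\rho$.

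## 1 Introduction

Watermarks make it possible to attribute the outputs of diffusion models [Wen+23, Yan+24]. One image may pass through a model provider, an author and many distributors. Each may want to add a mark and later verify it using only its own key.

Li, Zhang and Qu [LZQ24] observed that a low-rank denoiser Jacobian leaves a large space for such marks. Their method, Shallow Diffuse, perturbs an intermediate latent mostly within the Jacobian's null space. They prove consistency and detectability for one key, and handle several keys by assigning disjoint masks. In their multi-key experiment, the average true positive rate falls from 0.95 with two keys to 0.44 with 32. They leave hundreds or thousands of simultaneous users as a future direction.

Known converse bounds leave much room for this. The capacity bounds of information hiding [Cos83, CL02, MO03] allow about $\frac d2\log(1+D^2/\rho^2)$ nats in dimension $d$, whereas disjoint masks support about $D^2/\rho^2$ keys. One could therefore hope to gain a factor that grows with $d$ from overlapping masks, nonlinear detectors or joint optimization. We show that, when the latent distribution is preserved, the null space offers only a constant gain. To our knowledge, this is the first dimension-free converse for independently keyed marks with arbitrary embedders and detectors. Appendix A discusses earlier work.

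**Our contributions.**

- **A dimension-free lower bound.** For distribution-preserving schemes with independent keys, the squared radii sum to at most about $4D^2$, plus a term that vanishes when the posterior mean does not move (Theorem 1). The data need not be Gaussian or log-concave, and the denoiser need not be linear.
- **The room left by disjoint masks.** Consider distribution-preserving null-space schemes on low-rank data, with enough null directions and error rates tending to zero. The best value of $D^2/(K\rho^2)$ is exactly $1$ for disjoint masks, and lies in $[1/4,\,32/33]$ in general (Theorems 1 and 2).
- **Two ways to fit more keys.** On suitable data, moving the posterior mean fits about $\mathcal I/\log(1/\alpha)$ keys at distortion $O(\rho)$, where $\alpha$ is the false positive rate. On any rank-$r$ data, changing the distribution fits order $(d-r)/\log(1/\alpha)$ keys at distortion $O(\rho)$ (Theorem 3).

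## 2 Preliminaries

### 2.1 Diffusion Latents and Their Effective Rank

Let $X_0\sim p_0$ on $\mathbb R^d$ have finite second moment. After rescaling, the latent at noise level $\sigma>0$ is $X_0+\sigma G$, where $G\sim\mathcal N(0,I_d)$ is independent of $X_0$. Denote its law by $\mu$. The level $\sigma$ may be the injection level or the small level at which sampling stops.

Let $\pi_x$ be the posterior of $X_0$ given the latent $x$. Its mean $f(x)$ is the exact posterior mean predictor, with Jacobian $J_\sigma(x)=\mathrm{Cov}(\pi_x)/\sigma^2$. By the I-MMSE identity [GSV05],
$$\mathcal I:=I(X_0;X_0+\sigma G)=\int_\sigma^\infty \mathbb E\operatorname{tr}J_\tau(X_0+\tau G)\,\frac{d\tau}{\tau}.$$
Thus $\mathcal I$ is an effective rank summed over noise scales. Logarithms are natural, balls $B(y,\rho)$ are open, and $W_2$ is the quadratic Wasserstein distance.

The following assumption is used only in our constructions.

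**Assumption 1.** The law $p_0$ is supported on a linear subspace of dimension $r$.

Under Assumption 1, $\mathcal I\le\frac r2\log\big(1+\mathbb E\|X_0\|^2/(r\sigma^2)\big)$. We call the $d-r$ orthogonal coordinates *null coordinates*. They are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the others, and $f$ does not depend on them.

### 2.2 Multi-Key Watermarking

A *$K$-key scheme* is a joint law of a host $X\sim\mu$, keys $\kappa=(\kappa_1,\dots,\kappa_K)$ and a marked latent $Y$, together with acceptance regions $A_k=A_k(\kappa_k)\subset\mathbb R^d$. We require $X,\kappa_1,\dots,\kappa_K$ to be mutually independent. Keys lie in standard Borel spaces, and the events below are assumed measurable.

The embedder may use all the keys, the seed and unlimited computation. The definition therefore covers both the server and the user scenario of [LZQ24]. For $\alpha,\beta\in(0,1)$, a scheme is described by the following quantities.

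- **Distortion:** $D^2=\mathbb E\|Y-X\|^2<\infty$.
- **False positive rate:** $\mathbb P(X\in A_k)\le\alpha$ for every $k$.
- **Radii:** $\mathbb P\big(B(Y,\rho_k)\subset A_k\big)\ge1-\beta$ for every $k$.
- **Leakage into the posterior mean:** $\Gamma=\sigma^{-2}\,\mathbb E\langle Y-X,\,f(Y)-f(X)\rangle\ge0$.

The scheme is *distribution-preserving* if $Y\sim\mu$, averaged over the keys. It is a *null-space scheme* if $f(Y)=f(X)$ almost surely, in which case $\Gamma=0$. It has *disjoint masks* if membership of $y$ in $A_k$ depends on $y$ only through $P_ky$, where $P_1,\dots,P_K$ project onto mutually orthogonal subspaces.

## 3 Watermarking with Disjoint and Shared Masks

We give two distribution-preserving null-space schemes under Assumption 1. In the second, two users share each modification.

### 3.1 Injecting the Watermarks

Fix $h>0$ and split $\mathbb R$ into cells $[(2j-1)h,(2j+1)h)$. On cell $j$, put $w(x)=(-1)^j(x/h-2j)$. This triangle wave is $1/h$-Lipschitz and takes values in $[-1,1]$.

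Let $N\sim\mathcal N(0,\sigma^2)$, and let $F_j$ be the distribution function of $w(N)$ given that $N$ lies in cell $j$. For a sign $a$ and a point $x$ in cell $j$, define $T_a(x)$ as the point of the closed cell with
$$F_j\big(w(T_ax)\big)=\tfrac12F_j\big(w(x)\big)+\tfrac{1+a}4 .$$
So $T_a$ compresses each cell into one of its two halves of equal probability. If $a$ is an independent fair sign, then $T_aN$ has the same law as $N$.

A mask consists of $m$ blocks of null coordinates. A key consists of one independent fair sign per block.

- **Disjoint masks.** Each user has a mask, and a block is one coordinate $x$. If the user's sign is $a$, replace $x$ by $T_ax$.
- **Shared masks.** Each pair of users has a mask, and a block is a pair $(x_1,x_2)$. Let the users' signs be $a$ and $b$. If $a=b$, replace $x_1$ by $T_ax_1$. Otherwise replace $x_2$ by $T_ax_2$.

Both schemes preserve $\mu$. For the second, note that $a$ remains fair given $ab$.

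### 3.2 Detecting the Watermarks

Each user computes one feature per block. With disjoint masks, the feature is $a\,w(y)$. With shared masks, the two users compute
$$\big(a\,w(y_1),\,a\,w(y_2)\big)\qquad\text{and}\qquad\big(b\,w(y_1),\,-b\,w(y_2)\big).$$
Whichever coordinate was modified, both users read it with the sign $a$.

Let $\hat P_k(y)$ be the empirical law of the $m$ features of user $k$. Let $\xi$ be uniform on $[-1,1]$ for disjoint masks and on $[-1,1]^2$ for shared masks. For a threshold $\delta>0$, the detector is
$$A_k=\{y:\ W_2(\hat P_k(y),\xi)>\delta\}.$$

## 4 Theoretical Limits

Our main result applies to every data distribution with finite second moment. Write $\Lambda(u)=\log(1-\alpha+\alpha e^u)$. All proofs are in Appendix B.

**Theorem 1 (Robustness budget).** *Consider any distribution-preserving $K$-key scheme. Let $(c,\mathcal E)$ be either $(4,\Gamma)$ or $(8,\mathcal I)$. Then for every $\theta>0$,*
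$$\sum_{k=1}^K\Big[(1-\beta)\theta\rho_k^2-\Lambda(\theta\rho_k^2)\Big]\le c\,\theta D^2+\mathcal E. \tag{1}$$
*Consequently,*
$$(1-\alpha-\beta)\sum_k\rho_k^2\le cD^2+\Big(\frac{\mathcal E}2\sum_k\rho_k^4\Big)^{1/2}, \tag{2}$$
*and, if all radii equal $\rho$,*
$$\Big(1-\beta-\frac{\log2}{\log(1/\alpha)}\Big)K\le c\,\frac{D^2}{\rho^2}+\frac{\mathcal E}{\log(1/\alpha)}. \tag{3}$$
*If $p_0$ is a mixture of $M$ possibly degenerate Gaussians, one may also take $(c,\mathcal E)=(8,\log M)$. If $\mu$ is Gaussian, one may take $(4,0)$.*

Setting $\alpha=\beta=0.01$ in (3) gives the bounds in the abstract. For distribution-preserving null-space schemes, (2) reads
$$(1-\alpha-\beta)\sum_k\rho_k^2\le4D^2. \tag{4}$$
Independent keys thus behave, up to a constant, as if they occupied orthogonal subspaces, even when every detector reads every coordinate.

The consistency theorem of [LZQ24] is a guarantee of the form $\|f(Y)-f(X)\|\le\zeta\|Y-X\|$ with small $\zeta$. When such a bound holds almost surely, $\Gamma\le\zeta D^2/\sigma^2$. **Better decoupling from the posterior mean therefore gives a tighter cap on the number of keys.** Also, if $f$ is exactly affine, as assumed in that work, then so is $\nabla\log\mu(x)=(f(x)-x)/\sigma^2$. In that case $\mu$ is Gaussian, and (4) holds for every distribution-preserving scheme.

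Next we show that (4) has the right order, and that its constant cannot be lowered to $1$.

**Theorem 2 (Disjoint versus shared masks).** *Let all radii equal $\rho$.*

*(a) Every scheme with disjoint masks satisfies $D^2\ge(1-\alpha-\beta)K\rho^2$.*

*(b) For every $\eta>0$ there is $C=C(\alpha,\beta,\eta)$ with the following property. Suppose Assumption 1 holds and $d-r\ge CK(1+\rho^2/\sigma^2)$. Then, for suitable $h,m,\delta$, the schemes of Section 3 achieve*
$$D^2\le(1+\eta)K\rho^2\ \ \text{(disjoint masks)},\qquad D^2\le\big(\tfrac{32}{33}+\eta\big)K\rho^2\ \ \text{(shared masks, $K$ even)}.$$

When $\alpha+\beta<1/33$ and the null space is large enough, shared masks therefore beat every scheme with disjoint masks. By (4), no distribution-preserving null-space scheme can go below $D^2=(1-\alpha-\beta)K\rho^2/4$.

We now show that Theorem 1 needs both the term $\mathcal E$ and distribution preservation. Put
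$$K_n=\frac{n\log2-\log\log(2/\beta)}{\log(1/\alpha)}.$$

**Theorem 3 (Many keys at distortion $O(\rho)$).**

*(a) Let $1\le r\le d$ and $\rho\ge\sigma\big(\sqrt r+\sqrt{2\log(2/\beta)}\big)$. There is a law $p_0$ satisfying Assumption 1, with $\mathcal I\le r\log2$, such that every $K\le K_r$ admits a distribution-preserving scheme with radii $\rho$, $D\le16\rho$ and $\Gamma\le256\rho^2/\sigma^2$.*

*(b) For every $p_0$ satisfying Assumption 1 with $r<d$, every $\rho>0$ and every $K\le K_{d-r}$, there is a null-space scheme with radii $\rho$ and $D\le6\rho$. It need not preserve the distribution.*

Let $r\to\infty$ and then $\alpha,\beta\to0$ in (a). This shows that the coefficient of $\mathcal I/\log(1/\alpha)$ in (3) is optimal. Taking the smallest permitted $\rho$ shows that the term with $\Gamma$ also has the right order.

The ring-shaped keys used in practice by Shallow Diffuse do not preserve the distribution exactly. The next bound needs no such property.

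**Corollary 1 (Arbitrary schemes).** *Consider any $K$-key scheme with radii $\rho$, $\alpha\le1/16$ and $\beta\le1/4$. Put $\varepsilon=W_2(\mathrm{Law}(Y),\mu)$. If $K\ge8\mathcal I/\log(1/\alpha)$, then*
$$\rho\le\frac{16D}{\sqrt K}+2\varepsilon .$$

Theorem 2(b) attains the first term up to a constant. Theorem 3(b) does the same for the second, since there $\varepsilon\le D\le6\rho$.

Finally, the budget also constrains robustness to random noise, for which the attacker needs no key. Let $\Phi$ be the standard normal distribution function.

**Corollary 2 (Gaussian noise).** *Let $G'$ be a fresh standard Gaussian vector, $s>0$ and $0<q<1/8$. Suppose that a distribution-preserving null-space embedder with independent keys, and its detectors, satisfy $\mathbb P(X+sG'\in A_k)\le1/8$ and $\mathbb P(Y+sG'\notin A_k)\le q$ for all $k$. Then*
$$D^2\ge\tfrac18\,Ks^2\,\Phi^{-1}(1-4q)^2 .$$

For small $q$, every key separately pays a reliability cost of order $s^2\log(1/q)$.

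## 5 Conclusion

For distribution-preserving watermarks with independent keys, the number of users is bounded by the distortion budget and the effective rank of the data, however large the null space is. Within the null space, disjoint masks can be improved, but only by a constant. We have not determined the optimal constant in $[1/4,32/33]$. Our results concern Euclidean perturbations at a fixed noise level, and we make no empirical claim about trained models.

## References

[AGS08] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[CL02] A. Cohen, A. Lapidoth. The Gaussian watermarking game. *IEEE Trans. Inf. Theory*, 2002.

[Cos83] M. Costa. Writing on dirty paper. *IEEE Trans. Inf. Theory*, 1983.

[CRK19] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

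[CW01] B. Chen, G. Wornell. Quantization index modulation. *IEEE Trans. Inf. Theory*, 2001.

[GP80] S. Gel'fand, M. Pinsker. Coding for channel with random parameters. *Probl. Control Inf. Theory*, 1980.

[GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[He+26] H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, Y. Bu. Fundamental trade-offs in multi-bit watermarking of stochastic processes. arXiv:2605.08826.

[HP86] U. Haussmann, É. Pardoux. Time reversal of diffusions. *Ann. Probab.*, 1986.

[Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Stat.*, 2013.

[LZQ24] W. Li, H. Zhang, Q. Qu. Shallow Diffuse: Robust and invisible watermarking through low-dim subspaces in diffusion models. arXiv:2410.21088.

[MB04] P. Moulin, A. Briassouli. A stochastic QIM algorithm for robust, undetectable image watermarking. *ICIP*, 2004.

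[Mik19] D. Mikulincer. Stability of Talagrand's Gaussian transport-entropy inequality via the Föllmer process. arXiv:1906.05904.

[MO03] P. Moulin, J. O'Sullivan. Information-theoretic analysis of information hiding. *IEEE Trans. Inf. Theory*, 2003.

[NWB26] Z. Nurlanov, T. Weißberg, F. Bernard. Beyond bit matching: Orthogonal watermarks for collusion-resistant image fingerprinting. arXiv:2611.10858.

[Pet+25] A. Petrov et al. On the coexistence and ensembling of watermarks. arXiv:2501.17356.

[Wen+23] Y. Wen, J. Kirchenbauer, J. Geiping, T. Goldstein. Tree-Ring watermarks. *NeurIPS*, 2023.

[WM08] Y. Wang, P. Moulin. Perfectly secure steganography: Capacity, error exponents, and code constructions. *IEEE Trans. Inf. Theory*, 2008.

[Yan+24] Z. Yang et al. Gaussian Shading: Provable performance-lossless image watermarking for diffusion models. *CVPR*, 2024.

[Zho+10] Y. Zhong, Y. Wang, F. Alajaji, T. Linder. Inner and outer bounds for the public information embedding capacity region under multiple access attacks. arXiv:1003.1655.

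## Appendix A: Related Work

### A.1 Watermark Capacity and Multiple Keys

Classical capacity results count the bits that one decoder can recover [CL02, MO03], including under exact distribution preservation [WM08]. He et al. [He+26] give matched bounds for multi-bit watermarking of stochastic processes. Zhong et al. [Zho+10] treat two embedders with a common receiver. In our problem, each detector has only its own independent key and must withstand its own worst-case perturbation.

The closest work on our question is the multi-key experiment of [LZQ24] and the empirical study of coexisting watermarks in [Pet+25]. A $1/\sqrt K$ loss is familiar for orthogonal keys with correlation detectors; see [NWB26] for a recent instance. Theorem 1 derives it without orthogonality or linearity.

The map $T_a$ is a distribution-preserving form of quantization index modulation [CW01], in the spirit of [MB04, Yan+24]. The new ingredient in Section 3 is the sharing rule and its gain in radius. Theorem 3 adapts the random binning idea of [GP80].

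### A.2 Transport and Entropy

We use two Gaussian tools. Lemma 1 is the standard evolution variational inequality [AGS08]. Lemma 2 is an Ornstein–Uhlenbeck form of Lehec's Föllmer-drift coupling [Leh13], with the martingale refinement that appears in [Mik19, Eq. (16)]. We do not claim these ideas. Our argument applies them at a finite time, conditionally on a mixture label. This covers arbitrary data and bounds the cost of the label by the movement of the posterior mean.

## Appendix B: Proofs in Section 4

### B.1 Proof of Theorem 1

We gradually erase the keys with a diffusion that preserves $\mu$. The distortion bounds the time integral of the information about all keys. A robust key must use a definite share of that integral.

**Setup.** Write $\mu=\int\gamma_\ell\,P(d\ell)$ as a mixture of nondegenerate Gaussians. The representation is chosen in Step 3. Let $Q$ be the joint law of a point and its label in this mixture.

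Given $(X,\kappa,Y)$, draw $L$ from the conditional law, under $Q$, of the label given the point $Y$. Since $Y\sim\mu$, we have $(Y,L)\sim Q$. Moreover, $(X,\kappa)\to Y\to L$ is a Markov chain.

Starting from $Y$ and using fresh noise, run the Ornstein–Uhlenbeck process $Y_t$ of Appendix C with invariant law $\gamma_L$. Then $(Y_t,L)\sim Q$ for all $t$. Define
$$H(t)=I(\kappa;Y_t,L),\qquad H_k(t)=I(\kappa_k;Y_t,L).$$
These functions are nonincreasing by data processing. The chain rule gives
$$H(t)=I(\kappa;L)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_t\mid\kappa,L)\,\|\,\gamma_L\big), \tag{5}$$
and the same formula holds for $H_k$ with $\kappa_k$ in place of $\kappa$. Since the keys are independent,
$$H(t)=\sum_kI(\kappa_k;Y_t,L,\kappa_1,\dots,\kappa_{k-1})\ge\sum_kH_k(t). \tag{6}$$

**Step 1: the total budget.** Let $Z$ be any square-integrable vector defined jointly with $(X,\kappa,Y,L)$. Put
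$$R_Z=\mathrm{KL}\big(\mathrm{Law}(\kappa,Z,L)\,\|\,\mathrm{Law}(\kappa)\otimes Q\big)=I(\kappa;L)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid\kappa,L)\,\|\,\gamma_L\big).$$
Assume $R_Z<\infty$, as will be the case in Step 3. Apply Lemma 1 to the conditional laws of $Y$ and $Z$ given $(\kappa,L)$, and take expectations. With (5) and (6), this yields
$$\sum_k\int_0^TH_k(t)\,dt\le\mathbb E\|Y-Z\|^2+TR_Z\qquad(T>0). \tag{7}$$
In particular, $H_k(t)<\infty$ for all $t>0$.

**Step 2: the share of one key.** Condition on $(\kappa_k,L)$, which fixes $A_k$. Let $\nu$ and $\nu_{2T}$ be the conditional laws of $Y$ and $Y_{2T}$, and put $A_k^\circ=\{y:B(y,\rho_k)\subset A_k\}$. Points of $A_k^\circ$ are at distance at least $\rho_k$ from the complement of $A_k$. Hence
$$W_2^2(\nu,\nu_{2T})\ge\rho_k^2\big(\nu(A_k^\circ)-\nu_{2T}(A_k)\big).$$
Let $p_k=\mathbb P(Y_{2T}\in A_k)$. Apply Lemma 2, take expectations and use (5) for $H_k$. The terms $I(\kappa_k;L)$ cancel, leaving
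$$\rho_k^2(1-\beta-p_k)\le4\int_0^TH_k(t)\,dt-4TH_k(T). \tag{8}$$

The product of the marginals of $(\kappa_k,Y_{2T})$ is the law of $(\kappa_k,X)$. Under it, acceptance has probability at most $\alpha$. Apply the entropy inequality $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g$, with $g$ equal to $u>0$ times the indicator of acceptance:
$$u\,p_k\le I(\kappa_k;Y_{2T})+\Lambda(u)\le H_k(T)+\Lambda(u). \tag{9}$$

Take $T=1/(4\theta)$ and $u=\theta\rho_k^2$. Multiplying (8) by $\theta$ and adding (9) gives
$$(1-\beta)\theta\rho_k^2-\Lambda(\theta\rho_k^2)\le4\theta\int_0^TH_k(t)\,dt .$$
Summing over $k$ and using (7), we obtain
$$\sum_k\Big[(1-\beta)\theta\rho_k^2-\Lambda(\theta\rho_k^2)\Big]\le4\theta\,\mathbb E\|Y-Z\|^2+R_Z. \tag{10}$$

**Step 3: choosing the mixture and $Z$.**

*The pair $(4,\Gamma)$.* Use $\gamma_\ell=\mathcal N(\ell,\sigma^2I_d)$, $P=p_0$ and $Z=X$. The law of $(\kappa,X)$ is $\mathrm{Law}(\kappa)\otimes\mu$, and the law of $L$ given $(\kappa,X)$ is $\mathbb E[\pi_Y\mid\kappa,X]$. By the chain rule and convexity,
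$$R_X=\mathbb E\,\mathrm{KL}\big(\mathbb E[\pi_Y\mid\kappa,X]\,\|\,\pi_X\big)\le\mathbb E\,\mathrm{KL}(\pi_Y\|\pi_X).$$
As a function of $\ell$, $\log(d\pi_y/d\pi_x)$ equals $\langle y-x,\ell\rangle/\sigma^2$ plus a constant. Therefore
$$\mathrm{KL}(\pi_y\|\pi_x)+\mathrm{KL}(\pi_x\|\pi_y)=\sigma^{-2}\langle y-x,f(y)-f(x)\rangle,$$
and $R_X\le\Gamma$. This is finite because $f(X)$ and $f(Y)$ are square integrable.

*The pairs $(8,\mathcal I)$ and $(8,\log M)$.* For any representation, draw $Z$ from $\mathrm{Law}(Y\mid X,L)$ using fresh randomness. Given $(X,L)$, the vectors $Y$ and $Z$ are i.i.d., so
$$\mathbb E\|Y-Z\|^2=2\,\mathbb E\|Y-\mathbb E[Y\mid X,L]\|^2\le2D^2 .$$
Also $(Z,L)\sim Q$. Data processing and the independence of $X$ and $\kappa$ give
$$R_Z=I(\kappa;Z,L)\le I(\kappa;X,L)=I(\kappa;L\mid X)\le I(\kappa,X;L)\le I(Y;L).$$
For the representation used above, $I(Y;L)=\mathcal I$. If $p_0$ is a mixture of $M$ Gaussians, then $\mu$ is a mixture of $M$ nondegenerate Gaussians. That representation gives $I(Y;L)\le\log M$.

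*The pair $(4,0)$.* If $\mu$ is Gaussian, take a constant label and $Z=X$. Then $R_X=0$.

In each case, (10) gives (1).

**Step 4: consequences.** Hoeffding's lemma gives $\Lambda(u)\le\alpha u+u^2/8$. So (1) implies
$$(1-\alpha-\beta)\sum_k\rho_k^2\le cD^2+\frac{\mathcal E}\theta+\frac\theta8\sum_k\rho_k^4 .$$
The infimum over $\theta$ yields (2). For (3), take $\theta=\log(1/\alpha)/\rho^2$ and use $\Lambda(\log(1/\alpha))\le\log2$. ∎

### B.2 Proof of Theorem 2

(a) With probability at least $1-\alpha-\beta$, both $X\notin A_k$ and $B(Y,\rho)\subset A_k$. On this event, $Y+P_k(X-Y)$ is rejected, since it has the same projection under $P_k$ as $X$. Hence $\|P_k(X-Y)\|\ge\rho$. Square, take expectations and sum over $k$.

(b) Let $h/\sigma\to0$. Fix any $R>0$. Uniformly over the cells meeting $[-R\sigma,R\sigma]$, the ratio of the largest to the smallest Gaussian density on a cell tends to $1$. Thus $F_j(v)\to(v+1)/2$ uniformly on these cells. Letting $R\to\infty$, we get, for each sign $a$,
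$$\big(w(N),\,w(T_aN)\big)\ \Rightarrow\ \big(V,\ (V+a)/2\big),\qquad V\sim\mathrm U[-1,1].$$
Within a cell, $|x-x'|=h|w(x)-w(x')|$. Therefore
$$h^{-2}\,\mathbb E(T_aN-N)^2\to\tfrac14\mathbb E(a-V)^2=\tfrac13 .$$

Each user's features are i.i.d. across blocks. Their law tends to $\xi$ for the host $X$, and to the following law $\nu$ for the marked latent $Y$. Write $W=W_2(\nu,\xi)$.

- For disjoint masks, $\nu=\mathrm U[0,1]$. The monotone coupling gives $W^2=1/3$.
- For shared masks, both users have $\nu=\frac12\mathrm U([0,1]\times[-1,1])+\frac12\mathrm U([-1,1]\times[0,1])$. Lemma 3 gives $W^2\ge11/64$.

Fix $0<\delta<W/2$. On a fixed cube, empirical laws converge in probability in $W_2$, uniformly over the sampled law. To see this, partition the cube into finitely many small cells and apply Chebyshev's inequality to their frequencies. Hence there are $m_0,s_0$, depending only on $\alpha,\beta,\delta$, such that $m\ge m_0$ and $\sigma/h\ge s_0$ imply
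$$\mathbb P\big(W_2(\hat P_k(X),\xi)>\delta\big)\le\alpha,\qquad\mathbb P\big(W_2(\hat P_k(Y),\nu)>\delta\big)\le\beta,$$
and also $\mathbb E(T_aN-N)^2\le(\frac13+\delta)h^2$. The first inequality is the false positive guarantee.

Choose
$$m=\Big\lceil\max\Big\{m_0,\ \frac{s_0^2\rho^2}{\sigma^2(W-2\delta)^2}\Big\}\Big\rceil,\qquad h=\frac\rho{\sqrt m\,(W-2\delta)} .$$
These values satisfy $m\ge m_0$ and $\sigma/h\ge s_0$. Matching features block by block gives
$$W_2\big(\hat P_k(y),\hat P_k(Y)\big)\le\frac{\|y-Y\|}{h\sqrt m}.$$
If $W_2(\hat P_k(Y),\nu)\le\delta$ and $\|y-Y\|<\rho$, it follows that
$$W_2(\hat P_k(y),\xi)>W-\delta-(W-2\delta)=\delta .$$
So every user has radius $\rho$.

Exactly one coordinate per block is modified. The mean squared distortion of one mask is therefore at most
$$m\big(\tfrac13+\delta\big)h^2=\frac{1/3+\delta}{(W-2\delta)^2}\,\rho^2 .$$
There are $K$ disjoint masks or $K/2$ shared masks. As $\delta\to0$, the resulting bound on $D^2/(K\rho^2)$ tends to $1$ in the first case. In the second, it tends to $1/(6W^2)\le32/33$.

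Choose $\delta$ small in terms of $\eta$. Both schemes then use $Km\le CK(1+\rho^2/\sigma^2)$ null coordinates. ∎

### B.3 Proof of Theorem 3

Both parts use a public countable set $\mathcal C$. Each key is a random subset of $\mathcal C$ that contains each point independently with probability $\alpha$. If $K\le K_n$, the probability that none of $2^n$ given points lies in all the keys is
$$(1-\alpha^K)^{2^n}\le\exp(-2^n\alpha^K)\le\beta/2. \tag{11}$$
Let $\Pi$ be the orthogonal projection onto the data subspace.

(a) Take a maximal $4\rho$-separated subset of the closed ball of radius $8\rho$ in an $r$-dimensional subspace. The balls of radius $4\rho$ around its points cover that ball. By volume, it has at least $2^r$ points. Let $\mathcal C$ consist of $2^r$ of them, and let $p_0$ be uniform on $\mathcal C$. Then $\mathcal I\le r\log2$.

To embed, draw $X_0\sim\pi_X$, so that $X=X_0+\sigma G$ with $G$ standard Gaussian. Choose $U$ uniformly from $\bigcap_k\kappa_k$, or from $\mathcal C$ if this intersection is empty. Output $Y=U+\sigma G$.

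The point $U$ is independent of $G$, and it is uniform on $\mathcal C$ by symmetry. So $Y\sim\mu$. The points $U$ and $X_0$, and all values of $f$, lie in the closed ball of radius $8\rho$. This gives $D\le16\rho$ and $\Gamma\le256\rho^2/\sigma^2$.

Let $A_k=\{y:\mathrm{dist}(\Pi y,\kappa_k)<2\rho\}$. At most one point of $\mathcal C$ lies at distance less than $2\rho$ from $\Pi y$. So any fixed $y$ is accepted with probability at most $\alpha$.

By Gaussian concentration, $\sigma\|\Pi G\|\le\rho$ with probability at least $1-\beta/2$. If also $U\in\kappa_k$, then $B(Y,\rho)\subset A_k$. Now apply (11) with $n=r$.

(b) Put $n=d-r$, and let $\mathcal C$ be a maximal $2\rho$-separated subset of the space $\mathbb R^n$ of null coordinates. For any $x\in\mathbb R^n$, the ball $B(x,4\rho)$ is covered by balls of radius $2\rho$ centered in $\mathcal C\cap B(x,6\rho)$. So this set has at least $2^n$ points.

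Replace the null component $x$ of $X$ by a point of $B(x,6\rho)$ that lies in all the keys, if there is one. Otherwise leave $X$ unchanged. Then $D\le6\rho$ and $f(Y)=f(X)$.

Let $A_k=\{y:\mathrm{dist}((I-\Pi)y,\kappa_k)<\rho\}$. By separation, any fixed $y$ is accepted with probability at most $\alpha$. By (11), $B(Y,\rho)\subset A_k$ with probability at least $1-\beta$. ∎

### B.4 Proofs of the Corollaries

*Proof of Corollary 1.* We may assume $\rho>2\varepsilon$. Using an optimal coupling, draw $\tilde Y\sim\mu$ from $Y$ with $\mathbb E\|\tilde Y-Y\|^2=\varepsilon^2$. Since $\varepsilon\le D$, the scheme with output $\tilde Y$ has distortion at most $2D$.

Markov's inequality gives $\mathbb P(\|\tilde Y-Y\|>2\varepsilon)\le1/4$. So this scheme has radii $\rho-2\varepsilon$ with failure probability at most $1/2$. By (3) with $(c,\mathcal E)=(8,\mathcal I)$,
$$\frac K4\le\frac{32D^2}{(\rho-2\varepsilon)^2}+\frac K8 .$$
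Rearranging proves the claim. ∎

*Proof of Corollary 2.* Put $g_k(y)=\mathbb P(y+sG'\in A_k\mid\kappa_k)$ and $A_k'=\{y:g_k(y)>1/2\}$. By Markov's inequality,
$$\mathbb P(X\in A_k')\le\tfrac14,\qquad\mathbb P\big(g_k(Y)\ge1-4q\big)\ge\tfrac34 .$$
The randomized smoothing bound [CRK19, Theorem 1] states that $g_k(y)\ge p>1/2$ implies $g_k(y')>1/2$ whenever $\|y'-y\|<s\Phi^{-1}(p)$. The regions $A_k'$ therefore define a scheme with $\alpha=\beta=1/4$ and radii $s\Phi^{-1}(1-4q)$. Apply (4). ∎

## Appendix C: Auxiliary Results

Let $\gamma=\mathcal N(\bar y,\Sigma)$ be nondegenerate and put $\Omega=\Sigma^{-1}/2$. The Ornstein–Uhlenbeck process
$$dY_t=-\Omega(Y_t-\bar y)\,dt+dB_t$$
is reversible with respect to $\gamma$. For an initial law $\nu$ with finite second moment, let $\nu_t$ be the law of $Y_t$, and put $\mathsf H(t)=\mathrm{KL}(\nu_t\|\gamma)$.

**Lemma 1** ([AGS08, Section 11.2]). *For every law $\nu'$ with finite second moment and every $T>0$,*
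$$\int_0^T\mathsf H(t)\,dt\le W_2^2(\nu,\nu')+T\,\mathrm{KL}(\nu'\|\gamma).$$

This is the time integral of the evolution variational inequality for the Fokker–Planck flow with a convex potential. In our time scale, that inequality reads $\frac d{dt}W_2^2(\nu_t,\nu')\le\mathrm{KL}(\nu'\|\gamma)-\mathsf H(t)$ for almost every $t>0$.

**Lemma 2.** *For every $T>0$,*
$$W_2^2(\nu,\nu_{2T})\le4\int_0^T\big(\mathsf H(t)-\mathsf H(T)\big)\,dt .$$

*Proof.* Translate so that $\bar y=0$. For $t>0$, the density $g_t=d\nu_t/d\gamma$ is smooth and positive, with finite entropy and Fisher information. Put $S_t=\nabla\log g_t(Y_t)$. De Bruijn's identity gives $\mathsf H'(t)=-\frac12\mathbb E\|S_t\|^2$.

Let $\mathsf P_t$ be the semigroup of the process, and let $0<u<t$. By reversibility, $g_t=\mathsf P_{t-u}g_u$ and
$$\mathbb E[S_u\mid Y_t]=\frac{(\mathsf P_{t-u}\nabla g_u)(Y_t)}{g_t(Y_t)}.$$
Mehler's formula gives $\nabla\mathsf P_s=e^{-s\Omega}\mathsf P_s\nabla$. Hence
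$$\mathbb E[S_u\mid Y_t]=e^{(t-u)\Omega}S_t. \tag{12}$$

Fix $0<\tau<T$. By time reversal [HP86], the process $\tilde Y_s=Y_{T-s}$ satisfies
$$d\tilde Y_s=(-\Omega\tilde Y_s+S_{T-s})\,ds+d\tilde B_s\qquad(0\le s\le T-\tau),$$
where $\tilde B$ is a Brownian motion independent of $Y_T$. Solve $dV_s=-\Omega V_s\,ds+d\tilde B_s$ with $V_0=Y_T$. Then $V_{T-\tau}\sim\nu_{2T-\tau}$. Subtracting the two equations gives
$$Y_\tau-V_{T-\tau}=\int_\tau^Te^{-(t-\tau)\Omega}S_t\,dt .$$
For $\tau\le u<t$, identity (12) yields
$$\mathbb E\big\langle e^{-(u-\tau)\Omega}S_u,\ e^{-(t-\tau)\Omega}S_t\big\rangle=\mathbb E\big\langle S_t,\ e^{-2(u-\tau)\Omega}S_t\big\rangle\le\mathbb E\|S_t\|^2 .$$
Expanding the square and then integrating by parts, we obtain
$$W_2^2(\nu_\tau,\nu_{2T-\tau})\le2\int_\tau^T(t-\tau)\,\mathbb E\|S_t\|^2\,dt=4\int_\tau^T\big(\mathsf H(t)-\mathsf H(T)\big)\,dt .$$
Let $\tau\downarrow0$. The curve $\nu_t$ is continuous in $W_2$ and the last integrand is nonnegative, so the claim follows. ∎

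**Lemma 3.** *Let $\xi=\mathrm U([-1,1]^2)$ and $\nu=\frac12\mathrm U([0,1]\times[-1,1])+\frac12\mathrm U([-1,1]\times[0,1])$. Then $W_2^2(\xi,\nu)\ge11/64$.*

*Proof.* Each marginal of $\nu$ has density $1/4$ on $[-1,0]$ and $3/4$ on $[0,1]$. The increasing map from $\mathrm U[-1,1]$ to this marginal is
$$S(x)=\begin{cases}2x+1,&x\le-1/2,\\(2x+1)/3,&x\ge-1/2.\end{cases}$$
Its cost is $\frac12\int_{-1}^1(S(x)-x)^2dx=\frac12\big(\frac1{24}+\frac18\big)=\frac1{12}$.

Define
$$\varphi(x)=\int_{-1/2}^xS,\qquad\varphi^*(y)=\max_{|x|\le1}\big(xy-\varphi(x)\big),\qquad g(x,y)=2\big(\varphi(x)+\varphi^*(y)-xy\big).$$
Then $g\ge0$, and $g(x,S(x))=0$ because $\varphi$ is convex. The difference $(x-y)^2-g(x,y)$ is a function of $x$ plus a function of $y$, so its mean depends only on the marginals. Every coupling $(x,y)$ of $\xi$ and $\nu$ therefore satisfies
$$\mathbb E\|x-y\|^2=\tfrac16+\mathbb E\big[g(x_1,y_1)+g(x_2,y_2)\big].$$

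Suppose $x_i\le-1/2$ and $y_i\ge0$. Since $\varphi^*(y_i)\ge-y_i/2$,
$$g(x_i,y_i)\ge2\varphi(x_i)-2y_i\big(x_i+\tfrac12\big)\ge2\varphi(x_i)=2\big(x_i+\tfrac12\big)^2 .$$
Under $\nu$, at least one coordinate of $y$ is nonnegative. So on the event $x\in[-1,-\frac12]^2$, which has probability $1/16$,
$$g(x_1,y_1)+g(x_2,y_2)\ge2\min_i\big(x_i+\tfrac12\big)^2 .$$
Given this event, the variables $|x_i+\frac12|$ are independent and uniform on $[0,\frac12]$. Their squared minimum has mean $1/24$. Therefore
$$W_2^2(\xi,\nu)\ge\frac16+\frac1{16}\cdot\frac2{24}=\frac{11}{64}.\qquad∎$$
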